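\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cf}{\mathbb{C}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\nT}{\overline{\mathbb{T}}}
\newcommand{\nF}{\overline{\mathbb{F}}}
\newcommand{\nC}{\overline{\mathbb{C}}}
\newcommand{\nL}{\overline{\mathbb{L}}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\E}{\mathscr{E}}
\title{A short correctness and completeness proof for argumentation\\
with conflict-minimal paraconsistent $\ALC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
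An inconsistent ontology still has informative consequences if it is
given a three-valued semantics in which conflicts are minimized. Qiao
and Roos derive these consequences by argumentation, using the
assumptions that close a semantic tableau as arguments. Their main
theorem says that a proposition holds in all conflict-minimal models
exactly when every stable extension supports it.

This paper gives a simpler, self-contained proof. Both sides of the
theorem are identified with the maximal consistent sets of assumptions.
One lemma about tableaux suffices, and it is proved directly from the
rules. We correct a few slips in the printed calculus and, as in the
original completeness lemma, let assumptions concern atomic concepts
and named individuals. An example shows that the theorem fails for
unrestricted assumptions.
\end{abstract}

\section{Introduction}

Ontologies assembled from several sources may contradict themselves,
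and then they classically entail everything. The three-valued logic LP
avoids this by allowing a proposition to be both true and false, but it
loses inferences such as the disjunctive syllogism. Priest (1991)
recovers many of them by keeping only the models with a minimal set of
conflicts.

Qiao and Roos (2014a), henceforth QR, give a proof method for the
resulting non-monotonic version of the description logic $\ALC$. A
tableau branch may be closed by assuming that some assertion has no
conflict. The assumptions used form an argument, which other arguments
may attack. Theorem~1 of QR states that the conclusions supported in
all stable extensions are exactly the conflict-minimal consequences.
Its proof uses four lemmas. Three of them transform tableaux by
inserting or deleting assumptions, and they rely on the soundness and
completeness of the underlying calculus, which QR do not prove.

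Our proof rests on one observation: \emph{an assumption can be added to
a consistent set of assumptions unless that set yields a
counter-argument to it}. Applied to a maximal set, this gives a stable
extension. Applied to the assumptions of a stable extension, one at a
time, it gives a maximal set. The two directions of the theorem then
become one chain of equivalences. No tableau is transformed, and no
result about tableaux or argumentation is imported. The only outside
tools are first-order compactness and Zorn's lemma, and neither is
needed for a finite knowledge base over a finite vocabulary. The use of
maximal consistent sets follows Cayrol (1995) and Heyninck and
Stra{\ss}er (2016).

The next two sections recall the logic and the argumentation system,
and state where the printed definitions need repair. The proof comes
after them. We end with a comparison with earlier work and a summary.

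\section{Paraconsistent $\ALC$}

\paragraph{Language and semantics}
Concepts are built from a set $\mathbf{C}$ of atomic concepts and from
$\top$ and $\bot$, using $\neg$, $\sqcap$, $\sqcup$, $\exists R$ and
$\forall R$, where $R$ is a role. The \emph{propositions} are $a:C$,
$(a,b):R$, $C\sqsubseteq D$ and $C=D$, where $a$ and $b$ belong to a
set $\mathbf{N}$ of individual names. A \emph{knowledge base} $\Sigma$
is a finite set of propositions. An \emph{atom} is a proposition $a:C$
with $a\in\mathbf{N}$ and $C\in\mathbf{C}$.

We express the semantics of QR through the labels $\T$ (at least true),
$\F$ (at least false) and their complements $\nT$ and $\nF$.

\begin{definition}
An \emph{interpretation} has a non-empty set $O$ of objects. It assigns
an object to each name and a binary relation to each role. To each
$C\in\mathbf{C}\cup\{\top,\bot\}$ it assigns sets $C^{\T}$ and $C^{\F}$
with union $O$, where $\top^{\T}=\bot^{\F}=O$. The complements of these
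sets are $C^{\nT}$ and $C^{\nF}$. For compound concepts:
\begin{itemize}
\item $(\neg C)^{\Lb}=C^{\Lb^*}$, where $*$ exchanges $\T$ with $\F$
and $\nT$ with $\nF$.
\item If $\Lb\in\{\T,\nF\}$, then $\sqcap,\sqcup,\exists R,\forall R$
act on the sets $C^{\Lb}$ as in two-valued $\ALC$. If
$\Lb\in\{\F,\nT\}$, they act as $\sqcup,\sqcap,\forall R,\exists R$,
respectively.
\end{itemize}
\end{definition}

An object \emph{satisfies} the labelled concept $\Lb C$ if it lies in
$C^{\Lb}$, and $\Lb\,a:C$ holds if the object named $a$ does. We call
$\Lb C$ \emph{conjunctive}, \emph{disjunctive}, \emph{existential} or
\emph{universal} according to how its main operator acts. For instance,
$\F\,\exists R.C$ is universal.

A subsumption $C\sqsubseteq D$ is true if every object satisfies each
of its \emph{clauses}. QR consider two readings, and the proof covers
both. In that of Patel-Schneider (1989) the clauses are
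$\nT C\vee\T D$ and $\F C\vee\nF D$. In the material reading the only
clause is $\F C\vee\T D$. An equation is true if both subsumptions are,
and $(a,b):R$ is true if the pair of objects lies in $R$. These three
kinds of proposition are false iff they are not true. A \emph{model} of
$\Sigma$ is an interpretation satisfying
$\T\Sigma=\{\T\sigma\mid\sigma\in\Sigma\}$.

\paragraph{Semantic tableaux}
The calculus is adapted from Bloesch (1993). A tableau is a finite tree
of sets of labelled propositions, in which each child extends its
parent according to one of the following rules. The name $a$ must occur
in the node, and $x$ is a new name, taken from outside $\mathbf{N}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
Premise & Added, with $\mid$ separating the children\\ \hline
$\Lb\,a:\neg C$ & $\Lb^*\,a:C$\\
conjunctive $\Lb\,a:C\circ D$ & $\Lb\,a:C,\ \Lb\,a:D$\\
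disjunctive $\Lb\,a:C\circ D$ & $\Lb\,a:C\ \mid\ \Lb\,a:D$\\
existential $\Lb\,a:QR.C$ & $\T\,(a,x):R,\ \Lb\,x:C$\\
universal $\Lb\,a:QR.C$, and $\T\,(a,b):R$ & $\Lb\,b:C$\\
$\T\,C\sqsubseteq D$ &
 $\Lb_1\,a:C\ \mid\ \Lb_2\,a:D$, for any clause $\Lb_1C\vee\Lb_2D$\\
$\nT\,C\sqsubseteq D$ &
 $\nL_1\,x:C,\ \nL_2\,x:D$, one child per clause $\Lb_1C\vee\Lb_2D$\\
$\T\,C=D$ & $\T\,C\sqsubseteq D,\ \T\,D\sqsubseteq C$\\
$\nT\,C=D$ & $\nT\,C\sqsubseteq D\ \mid\ \nT\,D\sqsubseteq C$
\end{tabular}
\end{center}
A node is \emph{closed} if it contains a pair $\Lb\alpha,\nL\alpha$, a
pair $\nT\alpha,\nF\alpha$, or one of $\nT\,a:\top$ and $\nF\,a:\bot$.

For a node $\Lambda$, let
$\Lambda(a)=\{\Lb C\mid \Lb\,a:C\in\Lambda\}$. A new name $x$ is
\emph{blocked} if $\Lambda(x)\subseteq\Lambda(a)$ for an ancestor $a$
of $x$ along role assertions, or if an ancestor is blocked. Rules are
not applied at blocked names. The proof is unaffected if blocking stops
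only the existential rule, or is omitted.

This is the calculus of QR with the following corrections.
\begin{itemize}
\item Three printed rules do not match the semantics. The rule for
$\nF\,a:\neg C$ must give $\nT\,a:C$, the rule for $\F\,a:\forall R.C$
must use a new name, and the material rule for $\nT\,C\sqsubseteq D$
must give $\nF\,x:C$ and $\nT\,x:D$.
\item The closure conditions for $\top$ and $\bot$ are added. Without
them the valid proposition $a:\top$ has no proof.
\item Only new names are blocked, as in Buchheit, Donini and Schaerf
(1993), whom QR follow.
\end{itemize}

\paragraph{Conflict-minimal interpretations}
We write $\Cf\alpha$ for ``$\T\alpha$ and $\F\alpha$'', and $\nC\alpha$
for its negation. The \emph{conflicts} of an interpretation are the
atoms $\alpha$ for which $\Cf\alpha$ holds.

\begin{definition}
A model of $\Sigma$ is \emph{conflict-minimal} if no model of $\Sigma$
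has a set of conflicts properly included in its own. We write
$\Sigma\models_{<_c}\varphi$ if $\T\varphi$ holds in all
conflict-minimal models of $\Sigma$.
\end{definition}

\section{Arguments for conflict-minimal conclusions}

Fix $\Sigma$. An \emph{assumption} is a statement $\nC\alpha$ in which
$\alpha$ is an atom. It \emph{weakly closes} each node that contains
both $\T\alpha$ and $\F\alpha$.

\begin{definition}
Let $\Lb\in\{\T,\F\}$, and take a tableau with root
$\T\Sigma\cup\{\nL\varphi\}$. Suppose that for each leaf that is not
closed we have chosen an assumption that weakly closes it. If $S$ is
the set of chosen assumptions, then $(S,\Lb\varphi)$ is an
\emph{argument} for $\Lb\varphi$.

If $(S_1,\T\alpha)$ and $(S_2,\F\alpha)$ are arguments, then
$(S_1\cup S_2,\Cf\alpha)$ is an argument for $\Cf\alpha$. It
\emph{attacks} ($\longrightarrow$) every argument that has the
assumption $\nC\alpha$.
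\end{definition}

\begin{definition}[Dung 1995]
Let $\A$ be a set of arguments. A subset $\E$ is a \emph{stable
extension} of $(\A,\longrightarrow)$ if, for every $A\in\A$, we have
$A\notin\E$ iff some member of $\E$ attacks $A$.
\end{definition}

QR first describe weak closure for arbitrary propositions, but their
conflict ordering and their completeness lemma (Lemma~2) concern atoms
only. We follow the latter, because the theorem is false for
unrestricted weak closure.

\begin{example}
Let $\Sigma=\{a:\neg\exists R.C,\ a:(\exists R.C)\sqcup D\}$. In the
tableau for $\nT\,a:D$, the only branch that does not close gives both
labels $\T$ and $\F$ to $a:\exists R.C$, and then to $x:C$. Weak
closure on either proposition would give an argument for $\T\,a:D$.
Nothing would attack it, because $\Sigma$ has a two-valued model, where
all assumptions hold and no conflict does. Now let all names denote an
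object $o$ at which every atomic concept is just false, and give $o$
one $R$-successor, at which $C$ is both true and false. This model of
$\Sigma$ has no conflict on any atom, so it is conflict-minimal. It
does not satisfy $\T\,a:D$.
\end{example}

\section{Correctness and completeness proofs}

The theorem concerns the arguments that bear on a given query.

\begin{definition}
A set $\A$ of arguments is a \emph{complete set relevant to $\varphi$}
if it contains all arguments for $\T\varphi$ and all attackers of its
own members.
\end{definition}

\begin{theorem}[QR, Theorem 1]\label{thm}
Let $\Sigma$ be a knowledge base and $\varphi$ a proposition. Let $\A$
be a complete set of arguments relevant to $\varphi$, obtained from the
calculus above with assumptions on atoms. Then
$\Sigma\models_{<_c}\varphi$ iff every stable extension of
$(\A,\longrightarrow)$ contains an argument for $\T\varphi$.
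\end{theorem}

A set $S$ of assumptions is \emph{consistent} if some model of $\Sigma$
satisfies it. We write $S\models\lambda$ if all models of $\Sigma$ that
satisfy $S$ also satisfy $\lambda$. We write $S\vdash\lambda$ if some
argument for $\lambda$ has all its assumptions in $S$.

The first lemma collects three elementary facts about consistency.

\begin{lemma}[consistent sets]\label{lem:sets}\leavevmode
\begin{enumerate}
\item[(a)] The empty set is consistent.
\item[(b)] If all finite subsets of $S$ are consistent, then $S$ lies
in a maximal consistent set.
\item[(c)] A model of $\Sigma$ is conflict-minimal iff it satisfies a
maximal consistent set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take one object, related to itself by every role, at which $\top$,
$\bot$ and all atomic concepts are both true and false. By induction so
is every concept. Hence every proposition is true.

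(b) Interpretations form a first-order axiomatizable class of
structures, with predicates $C^{\T}$ and $C^{\F}$ for
$C\in\mathbf{C}\cup\{\top,\bot\}$. Labelled propositions and
assumptions are first-order sentences about them. By compactness, a set
of assumptions is consistent iff its finite subsets are. So $S$ is
consistent, as is the union of any chain of consistent sets, and Zorn's
lemma applies.

(c) The consistent sets are the subsets of the sets
$S_I=\{\nC\alpha\mid\text{the atom $\alpha$ is not a conflict of }I\}$,
where $I$ is a model of $\Sigma$. Minimizing the conflicts of $I$ is
the same as maximizing $S_I$.
\end{proof}

The second lemma is the only place where tableaux occur.

\begin{lemma}[adequacy of arguments]\label{lem:adequacy}
Let $S$ be consistent. Let $\lambda$ be $\T\varphi$ for a proposition
$\varphi$, or $\Cf\alpha$ for an atom $\alpha$. Then $S\vdash\lambda$
iff $S\models\lambda$.
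\end{lemma}

\begin{proof}
On both sides, $\Cf\alpha$ amounts to $\T\alpha$ together with
$\F\alpha$. So it suffices to treat $\lambda=\T\varphi$ and
$\lambda=\F\alpha$. Let $\Gamma=\T\Sigma\cup\{\overline\lambda\}$,
where $\overline\lambda$ carries the complementary label. Call a leaf
\emph{open} if it is neither closed nor weakly closed by a member of
$S$. We must show that $\Gamma\cup S$ is satisfiable iff every tableau
with root $\Gamma$ has an open leaf.

An interpretation that satisfies an inner node satisfies one of its
children, once any new name is assigned to a suitable witness. This
assignment does not affect $S$. So an interpretation satisfying
$\Gamma\cup S$ leads to an open leaf in every tableau. For the
converse, we build one tableau and read an interpretation off an open
leaf.

\smallskip
\emph{The tableau.} At a node $\Lambda$, each existential member
$\Lb\,QR.C$ of $\Lambda(a)$ gives an \emph{$R$-demand} of $a$, namely
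\[
\{\Lb C\}\cup\{\Lb'D\mid \Lb'\,Q'R.D\in\Lambda(a)\text{ is universal}\}.
\]
A demand is \emph{met} if it is included in $\Lambda(b)$ for some name
$b$. If $\overline\lambda$ concerns a subsumption or an equation, first
rewrite it into concept assertions. Then repeat the following round on
each branch that is not closed.
\begin{enumerate}
\item Apply the rules that introduce no name, as long as some
application adds something to each child.
\item If all demands are met, stop. Otherwise apply the existential
rule for an unmet demand, and then the universal rules along the new
edge. The new name now meets that demand.
\end{enumerate}
Only the finitely many subconcepts of $\Gamma$ occur, so each round is
finite and there are finitely many possible demands. A demand that is
met stays met. Hence the tableau is finite. It also respects blocking.
The demand that a new name receives is met by no older name $b$, and
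$\Lambda(b)$ never grows again, because step~1 had been completed for
all older names.

\smallskip
\emph{The interpretation.} Let $\Lambda$ be an open leaf, and let $J$
be a model of $\Sigma$ satisfying $S$. Extend $J$ by a disjoint part
whose objects are the names $b$ in $\Lambda$ and a copy $b'$ of each,
with $\Lambda(b')=\Lambda(b)$. Names in $\Lambda$ now denote
themselves, and the other names keep their values. On the new part:
\begin{itemize}
\item $R$ consists of the pairs $(a,b)$ with $\T\,(a,b):R\in\Lambda$,
and the pairs $(o,b')$ such that $\Lambda(b)$ includes an $R$-demand of
$o$.
\item Each $C\in\mathbf{C}\cup\{\top,\bot\}$ receives at $o$ a minimal
non-empty set of truth values that agrees with its labels in
$\Lambda(o)$, subject to $\top$ being true and $\bot$ false. Such a set
exists because $\Lambda$ is not closed.
\end{itemize}
An atom $\alpha$ about a name in $\Lambda$ is a conflict only if
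$\T\alpha,\F\alpha\in\Lambda$. The other atoms are evaluated as in $J$.
Since $\Lambda$ is open, $S$ holds.

Every new object $o$ satisfies every $\Lb C\in\Lambda(o)$, by induction
on $C$. The base case holds by construction, and the Boolean cases by
step~1. An existential member has a witness because its demand is met.
For a universal member $\Lb\,QR.D$, every $R$-successor $p$ of $o$ has
$\Lb D\in\Lambda(p)$: by step~1 if $p$ is a name, and by the definition
of a demand if $p$ is a copy.

So all labelled concept assertions of $\Gamma$ hold. Its labelled role
assertions hold because the edges between names are exactly those
asserted in $\Lambda$, which is not closed. The clauses of the
subsumptions and equations in $\Sigma$ hold on the new part by step~1,
and on the rest because $J$ is a model. If $\overline\lambda$ denies a
subsumption or an equation, the initial rewriting supplied an object
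that violates a clause. Hence $\Gamma\cup S$ is satisfied.
\end{proof}

The theorem now follows by comparing sets of assumptions.

\begin{proof}[Proof of Theorem \ref{thm}]
For consistent $S$, Lemma~\ref{lem:adequacy} gives
\begin{equation}
S\cup\{\nC\alpha\}\text{ is inconsistent}\iff S\vdash\Cf\alpha.
\tag{$*$}
\end{equation}
Let $M$ range over the maximal consistent sets, and let $\A[M]$ consist
of the arguments in $\A$ whose assumptions lie in $M$.

\smallskip
\emph{Every $\A[M]$ is stable.} By maximality and $(*)$, we have
$\nC\alpha\notin M$ iff $M\vdash\Cf\alpha$. So an argument $A\in\A$
lies outside $\A[M]$ iff it has an attacker with assumptions in $M$.
Such an attacker belongs to $\A$, and hence to $\A[M]$.

\smallskip
\emph{Every stable extension $\E$ is some $\A[M]$.} Let $S$ be the set
of assumptions used in $\E$. Suppose that an argument $B$ witnesses
$S\vdash\Cf\alpha$ for some $\nC\alpha\in S$. Then $B$ attacks a member
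of $\E$, so $B\in\A\setminus\E$, so $\E$ attacks $B$. But every
assumption of $B$ is used in $\E$. Thus $\E$ attacks one of its own
members, which is impossible.

By $(*)$, therefore, a consistent subset of $S$ stays consistent when a
member of $S$ is added. By Lemma~\ref{lem:sets}(a) and (b), $S$ lies in
some $M$, and so $\E\subseteq\A[M]$. Any further member of $\A[M]$
would be attacked by $\E$, contrary to the stability of $\A[M]$. Hence
$\E=\A[M]$.

\smallskip
Finally, by Lemma~\ref{lem:sets}(c) and Lemma~\ref{lem:adequacy},
\[
\Sigma\models_{<_c}\varphi
\iff M\models\T\varphi\text{ for all }M
\iff M\vdash\T\varphi\text{ for all }M.
\]
Since $\A$ contains all arguments for $\T\varphi$, the last condition
says that every $\A[M]$, that is, every stable extension, contains one.
\end{proof}

\begin{remark}
QR define $\models_{<_c}$ for finite $\Sigma$, but the theorem also
holds for infinite $\Sigma$. Finiteness was used only to obtain a
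tableau from $S\models\lambda$. By compactness, a finite
$\Sigma_0\subseteq\Sigma$ suffices for this entailment. Let $K$ be the
set of subconcepts of $\Sigma_0$ and $\lambda$, and let
$K_a=\{C\in K\mid a:C\in\Sigma\}$. Add to $\Sigma_0$ the assertions
$a:C$ with $C\in K_a$, for the names $a$ in $\Sigma_0$ or $\lambda$,
and for one name for each of the finitely many values of $K_a$. The
rest of $\Sigma$ then meets no additional demand. So the tableau built
for $\Sigma_0$ is a tableau for $\Sigma$ that respects blocking.
\end{remark}

\section{Related Works}

The theorem and the argumentation system are due to QR. A companion
paper (Qiao and Roos 2014b) presents the approach for Priest's logic
LPm, and Roos (2022) develops tableaux that construct arguments in
classical logic. Our Lemma~\ref{lem:adequacy} takes the place of
Lemmas~1 and~2 of QR together with the unproved completeness of their
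calculus. The sets $\A[M]$ are the extensions built in their Lemma~4.
Their Lemma~3, which prunes a tableau to find an argument for each
conflict of a minimal model, needs no separate proof here: for atoms it
is $(*)$ at a maximal set. Their sets of assumptions allowed by an
extension are not needed either.

The order of the steps also matters. QR first choose a countermodel to
$\varphi$ and then pass to a conflict-minimal model below it. The lemma
they cite does not show that the second model still refutes $\varphi$.
We maximize the assumptions first, after which every model satisfying
them is conflict-minimal.

The correspondence between stable extensions and maximal consistent
sets is a known idea. It goes back to Cayrol (1995) for classical
arguments, and Heyninck and Arieli (2020) establish it for
contrapositive assumption-based frameworks. The closest general result
is Theorem~6 of Heyninck and Stra{\ss}er (2016), which relates stable
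sets of assumptions to the minimal abnormality strategy of adaptive
logics. Our two claims about $\A[M]$ parallel their Lemmas~1 and~2.
Their proof goes through minimal disjunctions of abnormalities, minimal
choice sets over these disjunctions, and a quoted representation
theorem. Here $(*)$ and Lemma~\ref{lem:sets} replace that apparatus.
They also take an adequate deductive system as given and use the
framework of all assumptions. Deriving Theorem~\ref{thm} from their
result would thus still require Lemma~\ref{lem:adequacy} and a passage
to the relevant arguments.

The tableau techniques are adapted from standard ones. Grouping rules
by their behaviour is the uniform notation of Smullyan (1968), and
reading a model off a saturated branch is Hintikka's method. Letting
any name meet a demand is a variant of anywhere blocking; see Donini
and Massacci (2000) and Motik, Shearer and Horrocks (2009).

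\section{Conclusions}

We have reproved the correctness and completeness theorem of QR, for
the corrected calculus with assumptions on atoms and for both readings
of subsumption. The maximal consistent sets of assumptions determine
both the conflict-minimal models and the stable extensions. The final
proof uses nothing about $\ALC$ beyond the two lemmas, so it applies to
any other description logic for which they can be established.

\section{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bloesch, A. 1993. A tableau style proof system for two
paraconsistent logics. \emph{Notre Dame Journal of Formal Logic} 34.
\item Buchheit, M.; Donini, F.~M.; and Schaerf, A. 1993. Decidable
reasoning in terminological knowledge representation systems.
\emph{Journal of Artificial Intelligence Research} 1.
\item Cayrol, C. 1995. On the relation between argumentation and
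non-monotonic coherence-based entailment. In \emph{IJCAI}, 1443--1448.
\item Donini, F.~M., and Massacci, F. 2000. EXPTIME tableaux for
$\ALC$. \emph{Artificial Intelligence} 124.
\item Dung, P.~M. 1995. On the acceptability of arguments and its
fundamental role in nonmonotonic reasoning, logic programming and
$n$-person games. \emph{Artificial Intelligence} 77.
\item Heyninck, J., and Arieli, O. 2020. Simple contrapositive
assumption-based argumentation frameworks. \emph{International Journal
of Approximate Reasoning} 121.
\item Heyninck, J., and Stra{\ss}er, C. 2016. Relations between
assumption-based approaches in nonmonotonic logic and formal
argumentation. arXiv:1604.00162.
\item Motik, B.; Shearer, R.; and Horrocks, I. 2009. Hypertableau
reasoning for description logics. \emph{Journal of Artificial
Intelligence Research} 36.
\item Patel-Schneider, P.~F. 1989. A four-valued semantics for
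terminological logics. \emph{Artificial Intelligence} 38.
\item Priest, G. 1991. Minimally inconsistent LP. \emph{Studia Logica}
50.
\item Qiao, W., and Roos, N. 2014a. An argumentation system for
reasoning with conflict-minimal paraconsistent $\ALC$. In \emph{NMR}.
arXiv:1404.7719.
\item Qiao, W., and Roos, N. 2014b. An argumentation system for
reasoning with LPm. In \emph{ECAI}, 753--758.
\item Roos, N. 2022. A semantic tableau method for argument
construction. arXiv:2209.04759.
\item Smullyan, R.~M. 1968. \emph{First-Order Logic}. Springer.
\end{list}

\end{document}
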